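\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[square,numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\hW}{\widehat{W}}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\tE}{\widetilde{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dv}{\operatorname{div}}
\newenvironment{pf}{\noindent\textbf{Proof:} }{\hfill$\Box$\medskip}

\begin{document}

\title{The value of knowing the drift under K-ignorance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. We compare two investors with K-ignorance recursive utility in a market with $d$ stocks, identity volatility and a bounded, time-independent random drift. One filters the drift from prices and the other is told its value. The second can be strictly worse off. For exponential utility, and for constant relative risk aversion at least one, this happens for no prior on a compact set $\Theta$ if and only if $b\cdot(a-b)\geq0$ for all $a,b\in\Theta$ with $|a|>\max(|b|,K)$. For one stock and an interval $\Theta$, the same criterion holds for each Inada utility satisfying a polynomial growth condition. It then says that the sign of the drift is known or that its size is at most $K$. For exponential utility, the largest loss over all priors has exact order $K\sqrt{dT}$ as the horizon $T$ tends to infinity, and every nonconstant concave Lipschitz generator $f(z)$ makes information harmful for some prior, horizon and initial wealth.

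\section{Introduction}

Ji and Shi \cite{JS} consider an investor who sees stock prices but not their drift $\mu$. She ranks terminal wealths $\xi$ by the initial value of the backward stochastic differential equation (BSDE)
\begin{equation}
Y(t)=u(\xi)+\int_t^Tf(Z(r))dr-\int_t^TZ(r)\cdot d\hW(r),\label{bsde}
\end{equation}
where $\hW$ is the innovation process. Their main example is the K-ignorance generator $f(z)=-K|z|$ of Chen and Epstein \cite{CE}. The same model also describes an investor who is told $\mu$ at time zero; her innovation is the Brownian motion that drives the prices. We ask whether she is better off. For expected utility the answer is yes, because she can copy any strategy of the first investor. This argument fails for (\ref{bsde}): the two investors use different Brownian motions, and so they give different utilities to the same wealth.

With an observed drift, portfolio choice under multiple priors is treated by Quenez \cite{Qu} and Schied \cite{Sc}. With an unobserved drift, see Karatzas and Zhao \cite{KZ} for expected utility, Cvitani\'c et al.\ \cite{CLQZ} for generators free of $z$, and Miao \cite{Mi} for multiple priors. Guan, Jia and Liang \cite{GJL} and Liang, Liu and Ma \cite{LLM} solve exponential utility problems with ambiguity sets centered at the Bayesian estimator. The value of information about the drift is computed, for expected utility, by Brendle \cite{Br}, Colaneri, Herzel and Nicolosi \cite{CHN} and Pohlschmidt and Zhu \cite{PZ}. Ex ante it is nonnegative in those models, although \cite{PZ} shows that the value of learning can be negative conditionally on the true drift.

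It is well known that preferences other than expected utility can produce aversion to information; see Wakker \cite{Wa}, Skiadas \cite{Sk} and Li \cite{Li}. The work closest to ours is that of Lazrak \cite{Laz}. He characterizes the pairs of filtrations under which a BSDE utility such as K-ignorance is the same for all fixed plans, and he shows by examples that a finer filtration can change BSDE utilities in either direction. He mentions Brownian motion with an independent random drift as a case outside his framework \cite[Section 3.1]{Laz}. We treat this case and compare optimal values, so that the gain from better trading competes with the change in utility. We know of no earlier result on the sign of the net effect.

We first determine the compact sets $\Theta\subset\R^d$ of possible drifts on which information never hurts (Theorem \ref{main}). For exponential and logarithmic utility, and for power utility with relative risk aversion above one, the criterion is
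\begin{equation}
b\cdot(a-b)\geq0\quad\text{for all }a,b\in\Theta\text{ with }|a|>\max(|b|,K).\label{S}
\end{equation}
Geometrically, $b$ must lie in the ball with diameter $[0,a]$. If $d=1$, then (\ref{S}) is sufficient for every utility in Assumption \ref{assu}, and for intervals it is also necessary for each of them.

The criterion has a simple explanation when $|b|\leq K<|a|$ and the drift equals $a$ with a small probability $p$ and $b$ otherwise. The informed investor has a profitable trade with probability $p$. The uninformed one has a profitable trade if her posterior ever comes to favor $a$, and she can sell this prospect in advance. Its market price has order $p^\kappa$, where $\kappa=(|a|^2-|b|^2)/|a-b|^2$, and $\kappa<1$ exactly when $b\cdot(a-b)<0$.

We then measure the loss for $u(x)=-e^{-x}$. In units of wealth it is at most $2K\sqrt{dT}$ for every compactly supported prior. As $T\to\infty$, this bound is sharp up to an absolute constant (Theorem \ref{size}). For the same utility, a compact convex ambiguity set other than a centered Euclidean ball allows a loss that is linear in $T$. Among all concave Lipschitz generators $f(z)$, only the constants make information harmless for all data (Theorem \ref{other}).

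Section 2 sets up the two problems. Section 3 gives conditions under which information cannot hurt, and Section 4 proves the converse statements. The size of the loss is estimated in Section 5, and other generators are considered in Section 6.

\section{The informed and the uninformed problem}

\subsection{The market and the filter}

Let $W$ be a $d$-dimensional Brownian motion under $P$. Let $\mu$ be an independent random vector whose law $\nu$ is carried by a compact set $\Theta$. The interest rate is zero and
\[
dS_i(t)=S_i(t)\big(\mu_idt+dW_i(t)\big),\qquad i=1,\dots,d.
\]
The prices generate the same augmented filtration $\mathbb G=\{\mathcal G_t\}$ as $\tW(t)=\mu t+W(t)$. For a probability $\pi$ on $\Theta$, write $\pi[g]=\int g(m)\pi(dm)$ and $\Cov_\pi(g,m)=\pi[gm]-\pi[g]\pi[m]$. Put
\[
\Lambda(t,y)=\int e^{m\cdot y-|m|^2t/2}\nu(dm),\qquad
\nu_{t,y}(dm)=\frac{e^{m\cdot y-|m|^2t/2}}{\Lambda(t,y)}\nu(dm),\qquad
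\hat\mu(t,y)=\nu_{t,y}[m].
\]
When a function of $(t,y)$ is used as a process, it is evaluated at $(t,\tW(t))$. By Bayes' formula, $\nu_{t,\tW(t)}$ is the posterior law of $\mu$. The innovation is $\hW=\tW-\int\hat\mu\,dt$, and $\tW$ is a Brownian motion under the risk neutral measure $\tP$ defined by $dP=\Lambda(T,\tW(T))d\tP$ on $\mathcal G_T$. With $\mathcal L=\partial_t+\frac12\Delta$, differentiation gives
\begin{equation}
\nabla\nu_{t,y}[g]=\Cov_{\nu_{t,y}}(g,m),\qquad
\nabla\ln\Lambda=\hat\mu,\qquad
\mathcal L\ln\Lambda=-\tfrac12|\hat\mu|^2.\label{filter}
\end{equation}

\subsection{The two values}

\begin{assumption}\label{assu}
Either $u(x)=-e^{-x}$ on $\R$, or $u$ is \emph{regular} in the following sense. It is strictly increasing, strictly concave and $C^1$ on $(0,\infty)$, it satisfies $u'(0+)=\infty$ and $u'(\infty)=0$, and $I=(u')^{-1}$ obeys $I(\zeta)\leq c(1+\zeta^{-n})$ for some $c,n>0$.
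\end{assumption}

The utilities $x^{1-R}/(1-R)$ with constant relative risk aversion $R>0$ are regular. We call them CRRA utilities, and read $\ln x$ for $R=1$.

As in \cite{JS}, the control is the terminal wealth. Let $\mathcal A(x)$ be the set of $\mathcal G_T$-measurable $\xi$ with $\xi,u(\xi)\in L^2(P)$ and $\tE\xi=x$. For regular $u$ we require $x>0$ and $\xi\geq0$. For exponential $u$, any $x\in\R$ is allowed. Define
\[
V(\nu)=\sup_{\xi\in\mathcal A(x)}Y(0),\qquad V^F(\nu)=\int V(\delta_m)\nu(dm),
\]
where $Y$ solves (\ref{bsde}). An investor who is told that $\mu=m$ solves the problem with prior $\delta_m$. Her ambiguity concerns only the increments of $W$, so $V^F(\nu)$ is her value just before she is told.

\begin{definition}
Information \emph{hurts} if $V(\nu)>V^F(\nu)$. The set $\Theta$ is \emph{safe} for $u$ if $V(\nu)\leq V^F(\nu)$ for all priors $\nu$ on $\Theta$, all $T>0$ and all initial wealths $x$.
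\end{definition}

Suppose that $f(z)=\min_{\gamma\in C}\gamma\cdot z$, where $C$ is nonempty, compact and convex. Let $\mathcal B$ be the set of $C$-valued $\mathbb G$-progressive processes. For $\gamma\in\mathcal B$, let $P_\gamma$ be the Girsanov measure under which
\[
W_\gamma=\tW-\int(\hat\mu+\gamma)dt
\]
is a Brownian motion. The variational formula for concave BSDEs (\cite{EPQ}, \cite[Lemma 3.3]{JS}) states that
\[
Y(0)=\inf_{\gamma\in\mathcal B}E_\gamma u(\xi).
\]
Let $\theta(m)$ be the point of $m+C$ nearest to the origin, and let $\phi(m)=\frac12|\theta(m)|^2$. Then
\begin{equation}
\theta(m)\cdot(m+\gamma)\geq|\theta(m)|^2,\qquad\gamma\in C.\label{proj}
\end{equation}

Except in Lemma \ref{exp} and Section 6, we take $f(z)=-K|z|$ with $K>0$ and the Euclidean norm. Then $C$ is the centered ball of radius $K$. With $\Pi$ the projection onto $C$,
\[
\theta(m)=m-\Pi(m),\qquad s(m):=|\theta(m)|=(|m|-K)^+,\qquad\phi=\tfrac12s^2.
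\]

\subsection{Explicit values}

The first lemma is the exponential example of \cite[Section 4]{JS}, written for a general $C$. Related formulas appear in \cite{GJL,LLM}.

\begin{lemma}\label{exp}
For $u(x)=-e^{-x}$ and any nonempty compact convex $C$, we have $V(\nu)=u(x+J)$ and $V^F(\nu)=u(x+J^F)$, where
\[
J=\tE\int_0^T\phi(\hat\mu)dt,\qquad J^F=-\ln\nu[e^{-T\phi}].
\]
\end{lemma}

\begin{pf}
Write $\theta=\theta(\hat\mu)$ and $N=\int_0^T\theta\cdot d\tW-\frac12\int_0^T|\theta|^2dt$, so that $\tE N=-J$. For $\gamma=\theta-\hat\mu$ we have $dP_\gamma=e^Nd\tP$. Jensen's inequality then gives $E_\gamma e^{-\xi}=\tE e^{N-\xi}\geq e^{-J-x}$ for all $\xi\in\mathcal A(x)$.

Conversely, (\ref{proj}) gives $N\geq\int_0^T\theta\cdot dW_\gamma+\frac12\int_0^T|\theta|^2dt$ for every $\gamma\in\mathcal B$, and hence $E_\gamma e^{-N}\leq1$. So $\xi=x+J+N$ attains the bound. Taking $\nu=\delta_m$ and integrating gives $V^F$.
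\end{pf}

For regular $u$ we use the classical dual description of Merton's value function \cite{KLS}. Let $\tilde u(\zeta)=\sup_{x>0}[u(x)-\zeta x]$, let $\mathcal N$ be standard normal, and put
\[
\tilde v(\tau,\zeta)=E\tilde u\big(\zeta e^{-\sqrt\tau\mathcal N-\tau/2}\big),\qquad
v(\tau,x)=\min_{\zeta>0}[\tilde v(\tau,\zeta)+\zeta x].
\]

\begin{lemma}\label{merton}
Let $u$ be regular.\newline
(i) On $(0,\infty)^2$, $v$ is smooth, $v_x>0>v_{xx}$ and $v_\tau=-v_x^2/(2v_{xx})$.\newline
(ii) $v(0,\cdot)=u$, $v$ is nondecreasing in both variables, and $v(\tau+\varepsilon,x+\varepsilon)\downarrow v(\tau,x)$ as $\varepsilon\downarrow0$. Moreover, $v(\tau,x)\leq x+c_ue^{c_u\tau}$ for a constant $c_u>0$.\newline
(iii) $V(\delta_m)=v(s(m)^2T,x)$.
\end{lemma}

\begin{pf}
(i) Since $\tilde u'=-I$, the function $|\tilde u(\zeta)|$ is bounded by a multiple of $\zeta+\zeta^{-n}$. As a Gaussian convolution in $\ln\zeta$, $\tilde v$ is therefore smooth for $\tau>0$, and $\tilde v_\tau=\frac12\zeta^2\tilde v_{\zeta\zeta}$. Also
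\[
\tilde v_\zeta=-EI\big(\zeta e^{-\sqrt\tau\mathcal N+\tau/2}\big).
\]
This is a Gaussian convolution of a strictly increasing function. It has a positive derivative and runs from $-\infty$ to $0$. The claims follow by the Legendre transform.

(ii) Jensen's inequality shows that $\tilde v$ is nondecreasing in $\tau$. As an infimum of continuous functions, $v$ is upper semicontinuous, which together with monotonicity gives the limit. The choice $\zeta=1$ gives the growth bound.

(iii) Put $\tau=s(m)^2T$ and $\mathcal Z=e^{-\theta(m)\cdot\tW(T)+\tau/2}$. For $\gamma=-\Pi(m)$ we have $d\tP=\mathcal Z\,dP_\gamma$, and the inequality $u(\xi)\leq\tilde u(\zeta\mathcal Z)+\zeta\mathcal Z\xi$ gives $V(\delta_m)\leq v(\tau,x)$. For the minimizing $\zeta$, the wealth $\xi=I(\zeta\mathcal Z)$ belongs to $\mathcal A(x)$. By (\ref{proj}), $\mathcal Z\leq e^{-\theta(m)\cdot W_\gamma(T)-\tau/2}$ for every $\gamma\in\mathcal B$. Hence
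\[
E_\gamma u(\xi)\geq Eu\big(I(\zeta e^{-\sqrt\tau\mathcal N-\tau/2})\big)=v(\tau,x).
\]
\end{pf}

For CRRA utilities the definition gives $v(\tau,x)=u(xe^{\tau/(2R)})$.

\section{When information cannot hurt}

Condition (\ref{S}) concerns exactly the pairs with $s(a)>s(b)$. On the line it has a short description.

\begin{lemma}\label{line}
For $d=1$, (\ref{S}) holds if and only if $\Theta$ is contained in $[-K,K]$, in $[0,\infty)$, in $(-\infty,0]$, or in a set $\{-a,0,a\}$.
\end{lemma}

\begin{pf}
A pair with $|a|>\max(|b|,K)$ violates (\ref{S}) exactly when $ab<0$, and the listed sets contain no such pair. Conversely, suppose that (\ref{S}) holds and that $\Theta$ lies in none of the first three sets. By symmetry we may assume that a point $a\in\Theta$ of largest modulus is positive, so that $a>K$. The set $\Theta$ has a negative point, and (\ref{S}) forces each such point to equal $-a$. Applied to $-a$, it then forces each positive point to equal $a$.
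\end{pf}

For a probability $\pi$ on $\Theta$ and a positive weight $w$, put $m_w=\pi[wm]/\pi[w]$.

\begin{lemma}\label{cov}
Let $g$ and $w>0$ be continuous functions of $s(m)$, with $g$ nondecreasing. Then
\[
m_w\cdot\Cov_\pi(g,m)\geq0
\]
in each of the following cases:\newline
(a) (\ref{S}) holds and $w=\alpha+\beta g$ for some real $\alpha,\beta$;\newline
(b) (\ref{S}) holds and $d=1$;\newline
(c) $\pi(dm)=e^{m\cdot y}\pi_0(dm)$, where $y\in\R^d$ and the measure $\pi_0$ is invariant under orthogonal maps.
\end{lemma}

\begin{pf}
(a) Put $\hat m=\pi[m]$. We claim that for every positive, continuous, nonincreasing function $k$ of $s(m)$,
\begin{equation}
m_k\cdot(\hat m-m_k)\geq0.\label{ball}
\end{equation}
Let $A=\{k>r\}$ with $0<\pi(A)<1$, and put $\bar b=\pi[m\mid A]$ and $\bar a=\pi[m\mid A^c]$. If $b\in A$ and $a\notin A$, then $s(a)>s(b)$, so $a\cdot b\geq|b|^2$. Averaging gives $\bar a\cdot\bar b\geq|\bar b|^2$. Since $\hat m-\bar b=\pi(A^c)(\bar a-\bar b)$, the point $\bar b$ lies in the ball $\{z:z\cdot(\hat m-z)\geq0\}$. This also holds if $\pi(A)=1$. As $k=\int_0^\infty1_{\{k>r\}}dr$, the point $m_k$ is an average of such points $\bar b$, and (\ref{ball}) follows by convexity.

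If $\beta<0$, then $w$ is nonincreasing and $\Cov_\pi(g,m)=|\beta|^{-1}\pi[w](\hat m-m_w)$, so (\ref{ball}) applies directly. If $\beta\geq0$, take $k=1+\max_\Theta g-g$. Then $\Cov_\pi(g,m)=\pi[k](\hat m-m_k)$, and (\ref{ball}) gives $\hat m\cdot\Cov_\pi(g,m)\geq\pi[k]\,|\hat m-m_k|^2\geq0$. It remains to note that $m_w=\hat m+\beta\Cov_\pi(g,m)/\pi[w]$.

(b), (c) If $\Theta\subset C$, then $g$ is constant and there is nothing to prove. Otherwise the conditional mean of $m$ given $|m|=r$ has the form $\psi(r)e$, where $e$ is a fixed unit vector and $\psi$ is nonnegative and nondecreasing on the range of $|m|$. In case (b) this is immediate from Lemma \ref{line}. In case (c), $e$ points in the direction of $y$ and $\psi(r)=r\Phi'(r|y|)$. Here $\Phi$ is the logarithmic moment generating function of one coordinate on the unit sphere, which is even and convex. Thus $m_w$ is a nonnegative multiple of $e$. By Chebyshev's covariance inequality, so is $\Cov_\pi(g,m)=\Cov_\pi(g,\psi(|m|))e$.
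\end{pf}

Put $H(m)=\frac12|m|^2-\phi(m)$. This function is convex and nondecreasing in $|m|$, and $\nabla H=\Pi$.

\begin{lemma}\label{gap}
Let $\bar m(t,y)$ be the point $m_w$ for $\pi=\nu_{t,y}$ and $w=e^{-(T-t)\phi}$. Then
\[
J-J^F\leq\tE\int_0^T\big(H(\bar m)-H(\hat\mu)\big)dt.
\]
\end{lemma}

\begin{pf}
Put $\bar\Lambda=\Lambda\,\nu_{t,y}[w]$. Then $\nabla\ln\bar\Lambda=\bar m$ and, since $\phi$ is convex,
\[
\mathcal L\ln\bar\Lambda=\frac{\nu_{t,y}[w\phi]}{\nu_{t,y}[w]}-\frac12|\bar m|^2\geq-H(\bar m).
\]
The function $\ln(\bar\Lambda/\Lambda)$ has a bounded gradient, vanishes at $t=T$ and equals $-J^F$ at $(0,0)$. It\^o's formula and (\ref{filter}) give $J^F\geq\tE\int_0^T(\frac12|\hat\mu|^2-H(\bar m))dt$. Subtract this from the formula for $J$.
\end{pf}

\begin{theorem}\label{suff}
Under Assumption \ref{assu}, $V(\nu)\leq V^F(\nu)$ for all $T$ and $x$ in each of the following cases:\newline
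(a) (\ref{S}) holds, and $u$ is exponential or CRRA with any $R>0$;\newline
(b) (\ref{S}) holds and $d=1$;\newline
(c) $\nu(dm)=e^{m\cdot y_0}\nu_0(dm)$, where $y_0\in\R^d$ and $\nu_0$ is compactly supported and invariant under orthogonal maps.
\end{theorem}

\begin{pf}
Note that in case (c) every posterior has the form required in Lemma \ref{cov}(c).

\textbf{Step 1:} Let $u$ be exponential. Lemma \ref{cov} with $w=e^{-(T-t)\phi}$ and $g=-w$ gives $\bar m\cdot(\hat\mu-\bar m)\geq0$. Hence $|\bar m|\leq|\hat\mu|$, and $J\leq J^F$ by Lemma \ref{gap}.

\textbf{Step 2:} Let $u$ be regular, $\xi\in\mathcal A(x)$ and $\varepsilon>0$. Write $X(t)=\tE[\xi|\mathcal G_t]=x+\int_0^tq\cdot d\tW$, which is nonnegative. Below, $\pi=\nu_{t,\tW(t)}$, and $v$ and its derivatives are the functions of $m$ obtained by evaluation at
\[
\big(\varepsilon+s(m)^2(T-t),\ X(t)+\varepsilon\big).
\]
Put $\Psi(t)=\pi[v]$, $w=v_x$ and $\gamma_t=-\Pi(m_w)$. Then $\gamma\in\mathcal B$.

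The posterior density $k=d\pi/d\nu$ satisfies $dk=k(m-\hat\mu)\cdot(dW_\gamma+\gamma dt)$. By It\^o's formula, the drift of $\Psi$ under $P_\gamma$ is
\begin{equation}
\pi\Big[-s^2v_\tau+\tfrac12|q|^2v_{xx}+v_x\,q\cdot(m+\gamma)\Big]+\gamma\cdot\Cov_\pi(v,m).\label{drift}
\end{equation}
The vector $\gamma$ is a nonpositive multiple of $m_w$, so the last term is nonpositive by Lemma \ref{cov} with $g=v$. In case (a) that lemma applies because $v_x=(1-R)v/(X+\varepsilon)$ for $R\neq1$, while $v_x$ does not depend on $m$ for $R=1$.

Since $|m_w+\gamma|=s(m_w)$ and $s$ is convex,
\[
\pi[v_x\,q\cdot(m+\gamma)]=\pi[w]\,q\cdot(m_w+\gamma)\leq|q|\,\pi[v_xs].
\]
By Lemma \ref{merton}(i), the first term of (\ref{drift}) is therefore at most
\[
\pi\Big[\frac{v_{xx}}2\Big(|q|+\frac{sv_x}{v_{xx}}\Big)^2\Big]\leq0.
\]
So $\Psi$ is a local supermartingale under $P_\gamma$. It is bounded below by $u(\varepsilon)$, and $\Psi(T)\geq u(\xi)$. Hence
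\[
Y(0)\leq E_\gamma u(\xi)\leq\int v\big(\varepsilon+s(m)^2T,x+\varepsilon\big)\nu(dm).
\]
By Lemma \ref{merton}, the right side decreases to $V^F(\nu)$ as $\varepsilon\downarrow0$.
\end{pf}

\begin{remark}
Case (c) includes every normal prior with covariance a multiple of the identity, with any mean, truncated to a centered ball. The effect found in the next section does not occur for these priors.
\end{remark}

\section{When information hurts}

We begin with a way to bound $V$ from below. For a CRRA utility with $R\geq1$, put $\rho=1/R$ and $U(j)=u(xe^{\rho j})$. For the exponential utility, put $\rho=0$ and $U(j)=u(x+j)$. If $\rho<1$, then $U$ is a positive multiple of $-e^{-(1-\rho)j}$. If $\rho=1$, then $U(j)=\ln x+j$. In all cases $V(\delta_m)=U(T\phi(m))$, so by concavity
\begin{equation}
V^F(\nu)\leq U(T\nu[\phi]).\label{jensen}
\end{equation}

\begin{lemma}\label{sub}
Let $G\in C^{1,2}([0,T]\times\R^d)$ have a bounded spatial gradient. Suppose that $G(T,\cdot)\leq0$ and
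\[
\mathcal HG:=\mathcal LG+\phi(\hat\mu+\rho\nabla G)-\frac\rho2|\nabla G|^2\geq0.
\]
Then $V(\nu)\geq U(G(0,0))$.
\end{lemma}

\begin{pf}
Put $z=\nabla G$, $\eta=\theta(\hat\mu+\rho z)$ and
\[
\Xi(t)=\int_0^t(\eta-z)\cdot d\tW-\frac\rho2\int_0^t|\eta-z|^2dr.
\]
Take $\xi=xe^{\rho\Xi(T)}$ if $\rho>0$, and $\xi=x+\Xi(T)$ if $\rho=0$. Since $\eta$ and $z$ are bounded, $\xi\in\mathcal A(x)$. Also $u(\xi)=U(\Xi(T))$.

Under any $P_\gamma$, the process $\Xi+G$ has martingale part $\int\eta\cdot dW_\gamma$. By (\ref{proj}) and $\mathcal HG\geq0$, its drift satisfies
\[
\eta\cdot(\hat\mu+\rho z+\gamma)-\frac\rho2|\eta|^2-\frac\rho2|z|^2+\mathcal LG\geq\frac{1-\rho}2|\eta|^2.
\]
Therefore
\[
\Xi(T)\geq G(0,0)+\int_0^T\eta\cdot dW_\gamma+\frac{1-\rho}2\int_0^T|\eta|^2dt.
\]
Applying $U$ and taking expectations gives $E_\gamma u(\xi)\geq U(G(0,0))$.
\end{pf}

For two points $a\neq b$, let $\nu_p=p\delta_a+(1-p)\delta_b$ and $h=a-b$. The posterior log-odds and the filter are
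\[
\ell=\ell_0+h\cdot y-\frac{|a|^2-|b|^2}2t,\qquad\hat\mu=b+rh,\qquad
\text{where }\ell_0=\ln\frac p{1-p},\quad r=\frac{e^\ell}{1+e^\ell}.
\]

\begin{theorem}\label{nec}
Let $u$ be exponential, or CRRA with $R\geq1$. Suppose that $|a|>\max(|b|,K)$ and $b\cdot(a-b)<0$. Then there is $\omega>0$ such that, for all small $p$ and $T=\omega^{-1}\ln(1/p)$, we have $V(\nu_p)>V^F(\nu_p)$ for every $x$.
\end{theorem}

\begin{pf}
We construct a function $G$ for Lemma \ref{sub}. None of the constants below depends on $p$, $T$ or $x$.

\textbf{Step 1:} We compare $\phi$ with a quadratic. This amounts to bounding $-K|z|$ from below by a quadratic generator of the kind used in robust control \cite{Sk2}. Note that $b\neq0$, and put
\begin{equation}
\lambda=\frac{s(b)}{|b|}\in[0,1),\qquad
D(m)=\phi(m)-\phi(b)-\frac\lambda2\big(|m|^2-|b|^2\big).\label{D}
\end{equation}
The radial derivative of $D$ is $(|m|-K)^+-\lambda|m|$. Hence $D\geq0$, and $D(m)>0$ when $|m|>\max(|b|,K)$.

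Let $k=1/(1-\rho\lambda)$ and $c=\lambda k$, so that $k=1+\rho c$. We look for $G$ of the form
\[
G=\phi(b)(T-t)+c\ln(1+e^\ell)+g(t,\ell).
\]
With $n=\nabla g=g_\ell h$ and $b_\ell=b+krh$, we have $\hat\mu+\rho\nabla G=b_\ell+\rho n$. Also $\mathcal L\ln(1+e^\ell)=-r\,b\cdot h-\frac12r^2|h|^2$. Thus
\begin{align*}
\mathcal HG={}&\mathcal Lg-cr\,b\cdot h-\frac c2r^2|h|^2+\frac\lambda2\big(|b+krh+\rho n|^2-|b|^2\big)\\
&-\frac\rho2|crh+n|^2+D(b_\ell+\rho n).
\end{align*}
The coefficients of $r\,b\cdot h$, $r^2|h|^2$ and $r\,h\cdot n$ are $\lambda k-c$, $\frac c2(k-1-\rho c)$ and $\rho(\lambda k-c)$. All three vanish, which leaves
\begin{equation}
\mathcal HG=\mathcal Kg-\frac{\rho}{2k}|n|^2+D(b_\ell+\rho n),\qquad
\mathcal K=\mathcal L+\rho\lambda\,b\cdot\nabla.\label{reduced}
\end{equation}
On functions of $(t,\ell)$,
\[
\mathcal K=\partial_t+\frac{|h|^2}2\big(\partial_{\ell\ell}-\kappa\partial_\ell\big),\qquad
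\kappa=1+\frac{2\,b\cdot h}{k|h|^2}.
\]
The hypothesis $b\cdot h<0$ gives $\kappa<1$, and $|a|>|b|$ gives
\[
\kappa-\rho\lambda=\frac{|a|^2-|b|^2}{k|h|^2}>0.
\]

\textbf{Step 2:} Since $(\rho/k)c=\rho\lambda<\kappa$, we can fix $\varepsilon>\rho/k$ and $\beta\in(0,\kappa)$ with $\varepsilon c\leq\beta$. As $\ell\to\infty$, $b_\ell$ tends to $b+kh$. We have $|b+kh|\geq|a|$ by convexity of the norm, because $k\geq1$ and $|b+h|>|b|$. So $D$ is bounded away from zero near $b+kh$. Treating small and large $|n|$ separately, we find $\delta>0$ and $\ell_1$ such that
\[
D(b_\ell+\rho n)+\frac12\Big(\varepsilon-\frac\rho k\Big)|n|^2\geq\delta1_{\{\ell\geq\ell_1\}}
\quad\text{for all }\ell\in\R,\ n\in\R^d.
\]
For $g=-\varepsilon^{-1}\ln M$ with $M>0$, (\ref{reduced}) now gives
\begin{equation}
\mathcal HG\geq-\frac{\mathcal KM}{\varepsilon M}+\delta1_{\{\ell\geq\ell_1\}}.\label{M}
\end{equation}

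Fix a smooth $\chi\geq0$ with $\chi(\ell)=e^{\kappa\ell}$ for $\ell\leq\ell_1$ and $\chi(\ell)=0$ for $\ell\geq\ell_1+1$. Put
\[
\omega=\tfrac12|h|^2\beta(\kappa-\beta),\qquad M=1-\delta_0\chi(\ell)+2e^{\beta\ell-\omega(T-t)}.
\]
The operator $\mathcal K$ annihilates the last term of $M$, while $\mathcal K\chi$ is bounded and vanishes for $\ell\leq\ell_1$. Since $\beta<\kappa$, we can choose $\delta_0>0$ so small that
\[
\delta_0\chi\leq\min(\tfrac12,e^{\beta\ell}),\qquad\delta_0|\mathcal K\chi|\leq\tfrac12\varepsilon\delta.
\]
Then $M\geq\frac12$, the gradient of $G$ is bounded, and $\mathcal HG\geq0$ by (\ref{M}). At $t=T$,
\[
M\geq1+e^{\beta\ell}\geq(1+e^\ell)^\beta\geq(1+e^\ell)^{\varepsilon c},
\]
so $G(T,\cdot)\leq0$.

\textbf{Step 3:} Take $T=\omega^{-1}\ln(1/p)$, with $p$ so small that $\ell_0\leq\min(0,\ell_1)$. From $-\ln M\geq1-M$ we get
\[
G(0,0)\geq\phi(b)T+\varepsilon^{-1}\big(\delta_0p^\kappa-2p\big).
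\]
On the other hand, $T\nu_p[\phi]\leq\phi(b)T+\omega^{-1}\phi(a)\,p\ln(1/p)$. Since $\kappa<1$, we have $G(0,0)>T\nu_p[\phi]$ for small $p$. Lemma \ref{sub} and (\ref{jensen}) give the result.
\end{pf}

For a general utility we use an explicit trade instead.

\begin{theorem}\label{general}
Let $d=1$, let $u$ be regular, and fix $b\in(-K,0)$. If $a>K$ is close enough to $K$, then for every $x>0$ and all small $p$ there is $T$ with $V(\nu_p)>V^F(\nu_p)$.
\end{theorem}

\begin{pf}
Put $\kappa=(a+b)/(a-b)\in(0,1)$ and $\delta=(a-K)/2$. Then $\ell(t)=\ell_0+h\tW(t)-\kappa h^2t/2$. Choose $\ell_1$ so that $\hat\mu\geq K+\delta$ whenever $\ell\geq\ell_1-h-h^2$. For small $p$ we have $L=\ell_1-\ell_0>0$, and we set
\[
T=1+\frac{2L}{\kappa h^2}=1+\frac{2L}{a^2-b^2}.
\]
The constants $c_i>0$ below depend on neither $p$ nor $\gamma$.

\textbf{Step 1:} Let $\tau$ be the first time at which $\ell$ reaches $\ell_1$, and let $A=\{\tau\leq T-1\}$. Under the measure with density process $e^{\kappa(\ell(t)-\ell_0)}$ relative to $\tP$, the drift of $\ell$ is $\kappa h^2/2$. Under that measure $\ell(T-1)$ is normal with mean $\ell_1$, so $A$ has probability at least $\frac12$. Optional stopping gives
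\[
\tP(A)\geq\tfrac12e^{-\kappa L}\geq c_1p^\kappa.
\]

\textbf{Step 2:} On $A$, let $\sigma$ be the smaller of $\tau+1$ and the first time after $\tau$ at which $|\tW-\tW(\tau)|=1$. Define the bounded claim
\[
B=\Big(\tW(\sigma)-\tW(\tau)-\frac\delta2(\sigma-\tau)\Big)1_A.
\]
Under $\tP$ and under every $P_\gamma$, the drift of $\tW$ is bounded in modulus by $a+K$. Hence, on $A$, the conditional mean of $\sigma-\tau$ given $\mathcal G_\tau$ has a positive lower bound that depends only on $a+K$. On $[\tau,\sigma]$ the drift is zero under $\tP$ and at least $\delta$ under $P_\gamma$. Therefore
\[
\tE B\leq-c_2\tP(A),\qquad E_\gamma B\geq c_2P_\gamma(A).
\]

Put $x_1=x-\varepsilon\tE B$ and $\xi=x_1+\varepsilon B$. Then $|\xi-x|\leq2\varepsilon(1+\delta)$, so $\xi\in\mathcal A(x)$ for small $\varepsilon>0$. By concavity,
\[
u(\xi)-u(x_1)\geq\varepsilon u'(\xi)B\geq\varepsilon\big(u'(x)B-(1+\delta)|u'(\xi)-u'(x)|1_A\big).
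\]
As $u'$ is continuous, we can fix $\varepsilon$, independently of $p$, so that $E_\gamma u(\xi)\geq u(x_1)$ for all $\gamma\in\mathcal B$. It follows that $V(\nu_p)\geq u(x)+c_3p^\kappa$.

\textbf{Step 3:} By Lemma \ref{merton} and the choice of $T$,
\[
V^F(\nu_p)=(1-p)u(x)+p\,v\big((a-K)^2T,x\big)\leq u(x)+c_4\,p^{\,1-2c_u(a-K)^2/(a^2-b^2)}.
\]
As $a\downarrow K$, the last exponent tends to $1$, while $\kappa$ tends to $(K+b)/(K-b)<1$. Fix any $a$ for which the exponent exceeds $\kappa$, and let $p\downarrow0$.
\end{pf}

We can now state the classification.

\begin{theorem}\label{main}
Let $f(z)=-K|z|$ with $K>0$, and let $\Theta\subset\R^d$ be compact.\newline
(i) Let $u$ be exponential, or CRRA with $R\geq1$. Then $\Theta$ is safe for $u$ if and only if (\ref{S}) holds.\newline
(ii) Let $d=1$. Then $\Theta$ is safe for all utilities in Assumption \ref{assu} if and only if it is contained in $[-K,K]$, in $[0,\infty)$, in $(-\infty,0]$, or in a set $\{-a,0,a\}$.\newline
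(iii) Let $d=1$, let $\Theta$ be an interval, and fix any $u$ in Assumption \ref{assu}. Then $\Theta$ is safe for $u$ if and only if it is contained in $[-K,K]$, in $[0,\infty)$ or in $(-\infty,0]$.
\end{theorem}

\begin{pf}
Sufficiency follows from Theorem \ref{suff} and Lemma \ref{line}. Theorem \ref{nec} and Lemma \ref{line} give necessity in (i), in (ii), and in (iii) for exponential $u$. Finally, an interval contained in none of the three sets in (iii) contains, possibly after a reflection, an interval $[b,a_0]$ with $-K<b<0$ and $a_0>K$. Theorem \ref{general} then applies.
\end{pf}

\begin{remark}
For $d\geq2$, (\ref{S}) fails as soon as $\Theta$ has an interior point $b$ with $|b|>K$. To see this, take $a=(1-\varepsilon^3)b+\varepsilon e$, with $e$ a unit vector orthogonal to $b$ and $\varepsilon>0$ small.
\end{remark}

\begin{remark}
Two cases are left open. Outside (i) and (iii), we do not claim that (\ref{S}) is necessary for a single given utility. For $d\geq2$, we do not claim that it is sufficient for utilities other than the exponential and CRRA ones.
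\end{remark}

\begin{example}
Let $d=K=1$ and $u(x)=-e^{-x}$. Let the drift be $3$ with probability $p\leq\frac12$ and $-1$ otherwise. Then $\ell(t)=\ell_0+4\tW(t)-4t$ and $\phi(\hat\mu)=2\tanh^2(\ell/2)1_{\{\ell>0\}}$. Under $\tP$, the expected total occupation density of this process at a level $\ell\geq\ell_0$ is $\frac14e^{-(\ell-\ell_0)/2}$. Substituting $w=e^{-\ell/2}$, we find that as $T\to\infty$,
\[
J\to e^{\ell_0/2}\int_0^1\Big(\frac{1-w^2}{1+w^2}\Big)^2dw=\Big(2-\frac\pi2\Big)\sqrt{\frac p{1-p}},\qquad
J^F\to-\ln(1-p).
\]
For $p=1/10$ the limits are $0.143\ldots$ and $0.105\ldots$, so information hurts at all long horizons.
\end{example}

\section{The size of the loss}

In this section $u(x)=-e^{-x}$. By Lemma \ref{exp}, $J-J^F$ is the amount of wealth that the investor would pay not to be told the drift.

\begin{theorem}\label{size}
Let $\Delta_T$ be the supremum of $J-J^F$ over all compactly supported priors on $\R^d$. There is an absolute constant $c_*>0$ such that, for all $d\geq1$ and $K>0$,
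\[
\Delta_T\leq2K\sqrt{dT}\quad\text{for all }T>0,\qquad
\liminf_{T\to\infty}\frac{\Delta_T}{K\sqrt{dT}}\geq c_*.
\]
\end{theorem}

\begin{pf}
Both bounds use Gaussian integration by parts. For a bounded vector field $\psi$ with bounded derivatives,
\begin{equation}
\tE\dv\psi(\tW(t))=t^{-1}\tE\big[\tW(t)\cdot\psi(\tW(t))\big].\label{ibp}
\end{equation}
The same device controls the regret of Gaussian smoothing in online learning \cite{ALST}.

\textbf{Step 1:} We prove the upper bound. Let $\pi=\nu_{t,y}$ and $w=e^{-(T-t)\phi}$. By Jensen's and Chebyshev's inequalities, $H(\bar m)\leq\pi[wH]/\pi[w]\leq\pi[H]$. By convexity of $H$ and (\ref{filter}),
\[
\pi[H]-H(\hat\mu)\leq\pi\big[\Pi(m)\cdot(m-\hat\mu)\big]=\dv\nu_{t,y}[\Pi].
\]
Since $|\Pi|\leq K$, (\ref{ibp}) bounds the expectation of the right side by $K\sqrt{d/t}$. Integrating in $t$ and using Lemma \ref{gap} gives $J-J^F\leq2K\sqrt{dT}$.

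\textbf{Step 2:} We choose priors for the lower bound. Replacing $(\mu,K,T)$ by $(r\mu,rK,T/r^2)$ changes neither $J$ nor $J^F$, so we may assume $K=\frac12$. Let $e_1,\dots,e_N$ be a maximal family of unit vectors with $e_i\cdot e_j\leq\frac12$ for $i\neq j$. Maximality gives $\max_ie_i\cdot y\geq|y|/2$ for all $y$. Fix $A\geq1$, let $T$ be so large that $\alpha=A\sqrt{d/T}\leq1$, and let $\nu$ be uniform on the points
\[
m_1=e_1,\qquad m_i=\sqrt{1+2\alpha}\,e_i\quad(i\geq2).
\]
The $O(\cdot)$ terms below may depend on $d$ and $A$.

Take $b=e_1$ in (\ref{D}), so that $\lambda=\frac12$. Then $D(m)=\frac14(1-|m|)^2$ for $|m|\geq\frac12$, and $D(m)\geq\frac1{16}$ otherwise. Hence
\begin{equation}
D(m)\geq\tfrac1{16}(1-|m|)^2.\label{Dlow}
\end{equation}
We have $J^F\leq\phi(b)T+\ln N$. Also $\tE\ln\Lambda(T,\tW(T))=-\frac12\tE\int_0^T|\hat\mu|^2dt$ by (\ref{filter}). Together with (\ref{D}), these give
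\[
J-J^F\geq\tE\int_0^TD(\hat\mu)dt-\frac12\tE\Big[\ln\Lambda(T,\tW(T))+\frac T2-e_1\cdot\tW(T)\Big]-\ln N.
\]
The expression in square brackets is at most $(3|\tW(T)|-\alpha T)^+$. Using $(r-r_0)^+\leq r^4/r_0^3$ and $\tE|\tW(T)|^4\leq3d^2T^2$, we obtain
\begin{equation}
J-J^F\geq\tE\int_0^TD(\hat\mu)dt-122A^{-3}\sqrt{dT}-\ln N.\label{low}
\end{equation}

\textbf{Step 3:} We bound the integral in (\ref{low}). Let $p_i=\nu_{t,y}(\{m_i\})$, let $p_j$ be the largest of these weights, and put $\vartheta=1-p_j$. Then
\[
\Big|\sum_ip_ie_i\Big|^2\leq\frac12+\frac12\sum_ip_i^2\leq1-\frac\vartheta2,
\]
so $|\hat\mu|\leq1-\vartheta/4+\alpha$. By (\ref{Dlow}),
\begin{equation}
D(\hat\mu)\geq2^{-9}\vartheta^2-\alpha^2.\label{Dtheta}
\end{equation}

To estimate $\tE\vartheta^2$, introduce the weights $q_i=p_i^2/\sum_lp_l^2$, which are proportional to $e^{2m_i\cdot y-|m_i|^2t}$, and the field $\psi=\sum_iq_im_i$. Since $|m_i-m_j|\leq4$,
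\[
\dv\psi=2\sum_iq_i|m_i-\psi|^2\leq2\sum_iq_i|m_i-m_j|^2
\leq\frac{32\vartheta^2}{\vartheta^2+(1-\vartheta)^2}\leq64\vartheta^2.
\]
Probabilities proportional to $e^{z_i}$ satisfy $\sum_iq_iz_i\geq\max_iz_i-\ln N$, because their entropy is at most $\ln N$. With $z_i=2m_i\cdot y-(|m_i|^2-1)t$, this gives
\[
y\cdot\psi\geq\tfrac12|y|-\alpha t-\tfrac12\ln N.
\]
Now (\ref{ibp}) and $\tE|\tW(t)|\geq\frac12\sqrt{dt}$ yield
\[
64\,\tE\vartheta^2\geq\frac14\sqrt{\frac dt}-\alpha-\frac{\ln N}{2t}.
\]
The integral of the right side over $1\leq t\leq T/(16A^2)$ is $\sqrt{dT}/(16A)-O(\ln T)$. Since $D\geq0$ and $\alpha^2T=A^2d$, (\ref{low}) and (\ref{Dtheta}) give
\[
J-J^F\geq\big(2^{-19}A^{-1}-122A^{-3}\big)\sqrt{dT}-O(\ln T).
\]
The coefficient is positive for $A=2^{14}$.
\end{pf}

\section{Other generators}

We keep $u(x)=-e^{-x}$ and vary the generator. The square root in Theorem \ref{size} is special to the Euclidean ball, but the negative value of information is not.

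\begin{theorem}\label{other}
(i) Let $f(z)=\min_{\gamma\in C}\gamma\cdot z$, where $C$ is nonempty, compact and convex. If $C$ is neither $\{0\}$ nor a Euclidean ball centered at $0$, then there is a two-point prior for which $(J-J^F)/T$ has a positive limit as $T\to\infty$.\newline
(ii) Let $f:\R^d\to\R$ be concave and Lipschitz. Then $V(\nu)\leq V^F(\nu)$ for all compactly supported $\nu$, all $T>0$ and all $x\in\R$ if and only if $f$ is constant.
\end{theorem}

\begin{pf}
(i) The zero set of $\phi$ is $-C$. Let $b$ be a point of $-C$ of largest norm. The closed set $-C$ is not the ball of radius $|b|$, so there is $a\notin-C$ with $|a|<|b|$. Take $\nu=\frac12(\delta_a+\delta_b)$. Then $0\leq J^F\leq\ln2$. Since $|a|<|b|$, we have $\hat\mu(t,\sqrt t\,y)\to a$ as $t\to\infty$ for every $y$. Hence $J/T\to\phi(a)>0$.

(ii) Adding a constant to $f$ shifts both values equally, so assume $f(0)=0$. If $f\equiv0$, convexity of $\ln\Lambda(T,\cdot)$ gives
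\[
J=-\tE\ln\Lambda(T,\tW(T))\leq-\ln\Lambda(T,0)=J^F.
\]

Otherwise, let $F(\gamma)=\sup_z[f(z)-\gamma\cdot z]\geq0$, and let $C$ be the closure of $\{F<\infty\}$. This set is nonempty, compact, convex and different from $\{0\}$, and
\[
f(z)=\inf_\gamma[F(\gamma)+\gamma\cdot z]\geq\min_{\gamma\in C}\gamma\cdot z.
\]
By (i) or Theorem \ref{nec}, there are a two-point prior $\nu$ and a horizon $T$ such that $J>J^F$ for the set $C$. For each atom $m$, choose $\gamma_m$ with $F(\gamma_m)<\infty$ so close to $\theta(m)-m$ that
\[
\delta:=\int e^{-|m+\gamma_m|^2T/2}\nu(dm)-e^{-J}>0.
\]
The comparison theorem for BSDEs \cite{EPQ} and Lemma \ref{exp} give $V(\nu)\geq-e^{-x-J}$. Applied with $f(z)\leq F(\gamma_m)+\gamma_m\cdot z$, they also give
\[
V(\delta_m)\leq-e^{-x-|m+\gamma_m|^2T/2}+TF(\gamma_m).
\]
Thus $V(\nu)-V^F(\nu)\geq\delta e^{-x}-T\int F(\gamma_m)\nu(dm)$, which is positive for sufficiently negative $x$.
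\end{pf}

\begin{remark}
Lowering $x$ has the same effect as multiplying $u$ by a constant, so in (ii) one may instead fix $x$ and let the scale of $u$ vary. For $d\geq2$, part (i) covers the coordinatewise generator $-\sum_iK_i|z_i|$ of \cite{CE}, with all $K_i>0$.
\end{remark}

\end{document}
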